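\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Adj}{\operatorname{Adj}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\test}{\mathrm{test}}

\title{Margins without Pieces: A Direct Proof of Certified\\
Regret Refinement for Contextual Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal calibration of the SPO+ loss turns a cost forecast into an
uncertainty set over which regret can be minimized. Zhao, Jiang, and Qi proved
that minimax-regret decisions over this set exist and have worst-case regret
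at most $(\eta-2\Gamma)_+$, where $\eta$ is the calibrated threshold and
$\Gamma$ is the predicted gap to the second-best vertex. Their proof passes
through a polyhedral decomposition, a three-case closure argument, and a
finite-generator representation of each piece. We prove the whole theorem in a
few lines with none of these tools. Existence follows from lower
semicontinuity, and the bound follows from a known inequality obtained by
evaluating the score at one point. Ties need no separate treatment. We also
simplify the decomposition itself. Moving a cost toward twice the prediction
contracts its score, however the optimizer changes along the way. This replaces
the case analysis and gives the piecewise formula for worst-case regret without
assuming a unique nominal optimizer. Finally, we show that the zero-regret test
$\eta\le2\Gamma$ is necessary as well as sufficient.
\end{abstract}

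\section{Introduction}

Many operational decisions are made by forecasting the cost vector of a linear
program (LP) and then solving the forecast problem. The quality of such a
predict-then-optimize decision is measured by its regret once the true cost is
revealed. To control regret before deployment, \citet{zhao2026a} calibrate the
SPO+ loss of \citet{elmachtoub2022} on held-out data and minimize worst-case
regret over the resulting sublevel set.

Their main result, Theorem~4 of that paper, has three parts. The minimax
problem has a solution, both over the vertices and over the whole feasible
polytope. These solutions and the nominal decision have worst-case regret at
most $(\eta-2\Gamma)_+$. The realized regret obeys the same bound with
probability at least $1-\alpha$.

The sublevel set can be nonconvex, unbounded, and not closed. The original
proof deals with this by splitting it into polyhedra, showing that their union
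is its closure, and computing their recession cones. This makes worst-case
regret a finite maximum of continuous functions, each of which is then bounded.
Yet the theorem mentions no polyhedral pieces. \emph{How much of this geometry
does the certificate need?}

It needs none. The theorem asks the decision maker's minimum to be attained,
but it does not ask this of the adversary's supremum. Compactness of the
decision set is therefore enough. The paper makes three contributions.
\begin{itemize}
\item \textbf{A direct proof of the margin certificate.}
We prove all three parts from the definition of the score
(Theorem~\ref{thm:main}). One argument covers realized ties, nominal ties, and
an infinite threshold.

\item \textbf{Set geometry from one contraction.}
The pieces remain useful for computation, so we also give shorter proofs of
their properties. Each piece is the linear preimage of a box
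(Theorem~\ref{thm:screen}), and the score contracts toward twice the prediction
(Proposition~\ref{prop:contract}). The decomposition follows under weaker
hypotheses than before (Theorem~\ref{thm:decomp}).

\item \textbf{Sharpness on every polytope.}
When $\eta>2\Gamma$, no decision has zero worst-case regret. If $\Gamma>0$, the
nominal bound is an equality for all $\eta$ slightly above $2\Gamma$
(Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}

\textbf{Conformal prediction for optimization.}
Split-conformal coverage and its proof by counting ranks are classical
\citep{vovk2005,angelopoulos2023}. \citet{sun2023} and \citet{patel2024} use
calibrated sets in contextual robust optimization. The framework studied here is
due to \citet{zhao2026a}. So are the statements of
Theorems~\ref{thm:main}--\ref{thm:decomp}, apart from the relaxed hypotheses,
and the use of the zero cost as a witness in screening.

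\medskip\noindent
\textbf{Lower bounds on the SPO+ score.}
The score is at least the nominal regret plus twice the predicted gap of the
hindsight optimizer. This inequality is not ours. It is implicit in the
derivation of SPO+ by \citet{elmachtoub2022}, and \citet{zhao2026a} use it both
to compare SPO+ with regret and within each piece. The closest later work,
\citet{zhao2026b}, refines it to an exact three-gap identity for reflected
Fenchel--Young scores (their Theorem~2). They record the two ends of the margin
bound: worst-case regret is at most $\eta$, and it vanishes when
$\eta\le2\Gamma$ (their equation~(14) and Corollary~4). The intermediate bound
also follows at once from their identity. Their probability guarantee
(Corollary~2), however, takes a robust optimizer as given, and their optimality
theory assumes a compact uncertainty set. We need neither the identity nor
these assumptions. This comparison refers to Sections~1--3 of that paper; we
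have not examined its appendix.

\medskip\noindent
\textbf{Convex analysis and vertex ranking.}
Existence of minimizers through lower semicontinuity is standard. So is the
monotonicity of optimizers in the cost \citep{rockafellar1970}, which drives our
contraction. We have not seen the contraction itself stated for SPO+. That a
second-best vertex can be found next to a best one underlies the ranking method
of \citet{murty1968}.

\section{Problem Setup and Regret Calibration}

\subsection{Linear Optimization and Decision Regret}

Let $\X\subset\R^n$ be a nonempty compact polytope with vertex set
$\V=\{v_1,\dots,v_K\}$. Fix any measurable rule $x^*(c)\in\V$ that selects a
minimizer of $c^\top x$ over $\X$. Minimizers need not be unique. The regret of
$x\in\X$ under the cost $c$ is
\[
\Reg(x,c):=c^\top\bigl(x-x^*(c)\bigr)=\max_{v\in\V}c^\top(x-v)\ge0 .
\]
It is affine in $x$ and continuous in $c$. For a prediction $\hat c$, define
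the nominal decision, the predicted gap, and the margin by
\[
\hat v:=x^*(\hat c),\qquad
\Delta(v):=\hat c^\top(v-\hat v)\ge0,\qquad
\Gamma:=\min_{v\in\V\setminus\{\hat v\}}\Delta(v).
\]
The last minimum may be restricted to the neighbors of $\hat v$; see
Appendix~\ref{app:extended}. Write $(a)_+:=\max\{a,0\}$. If $K=1$, set
$\Gamma:=+\infty$ and $(\eta-2\Gamma)_+:=0$.

\subsection{SPO+ Regret Set and Refinement}

For $c\in\R^n$ and $v\in\V$, let
\begin{equation}\label{eq:sigma}
\sigma(c,v):=\max_{x\in\X}\,(c-2\hat c)^\top(x-v)\ge0 .
\end{equation}
The SPO+ score is $s(c,\hat c):=\sigma(c,x^*(c))$. A threshold
$\eta\in[0,+\infty]$ determines the regret set and the worst-case regret
\[
\U=\U(\hat c;\eta):=\{c\in\R^n:s(c,\hat c)\le\eta\},\qquad
\rho_\eta(x):=\sup_{c\in\U}\Reg(x,c).
\]
The pure and continuous refinement values are
\[
R_{\mathrm{pure}}:=\inf_{x\in\V}\rho_\eta(x),\qquad
R_{\mathrm{cont}}:=\inf_{x\in\X}\rho_\eta(x).
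\]

\subsection{Split Conformal Calibration}

Let $(z_1,c_1),\dots,(z_{N+1},c_{N+1})$ be exchangeable feature--cost pairs.
The first $N$ are used for calibration, and the last is the test pair
$(z_\test,c_\test)$. Let $\hat f$ be a measurable predictor trained on data
independent of this whole sample, and put $\hat c_\test:=\hat f(z_\test)$ and
$S_i:=s(c_i,\hat f(z_i))$. For $\alpha\in(0,1)$, let
$r:=\lceil(N+1)(1-\alpha)\rceil$. The threshold $\eta_\alpha$ is the $r$th
smallest of $S_1,\dots,S_N,+\infty$.

\begin{proposition}[Standard conformal coverage]\label{prop:cover}
The event $E:=\{c_\test\in\U(\hat c_\test;\eta_\alpha)\}$ has probability at
least $1-\alpha$.
\end{proposition}

This is the only auxiliary result that the main theorem uses. All proofs,
including this one, are in Appendix~\ref{app:proofs}.

\section{Regret Refinement and Geometry}

We state the certificate first, since it does not depend on the geometry. We
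then treat the individual pieces and their union.

\subsection{Certified Regret Refinement}

\begin{theorem}[Margin certificate]\label{thm:main}
For every prediction $\hat c$ and every $\eta\in[0,+\infty]$, both refinement
values are attained, and
\begin{equation}\label{eq:chain}
0\le R_{\mathrm{cont}}\le R_{\mathrm{pure}}\le\rho_\eta(\hat v)
\le(\eta-2\Gamma)_+\le\eta .
\end{equation}
Now take $\hat c=\hat c_\test$ and $\eta=\eta_\alpha$, with margin
$\Gamma_\test$. On the event $E$, whose probability is at least $1-\alpha$, all
minimizers $x^{\mathrm{pure}}$ and $x^{\mathrm{cont}}$ of the two problems
satisfy
\begin{equation}\label{eq:realized}
\Reg(x^q,c_\test)\le R_q\le(\eta_\alpha-2\Gamma_\test)_+,
\qquad q\in\{\mathrm{pure},\mathrm{cont}\}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~4 of \citet{zhao2026a}, including its
extensions to ties and to a one-point polytope. Since
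$\Reg(\hat v,c_\test)\le\rho_{\eta_\alpha}(\hat v)\le\eta_\alpha$ on $E$, it
contains their Theorem~1 as well. The proof uses two facts about $\U$: it is
nonempty, and each $c\in\U$ satisfies the constraint given by $x=\hat v$ in
\eqref{eq:sigma}. Near the point where the certificate becomes positive, the
other constraints cannot improve the nominal bound.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $K\ge2$. Then $R_{\mathrm{cont}}=0$ if and only if $\eta\le2\Gamma$. If
$\Gamma>0$, there is an $\varepsilon>0$, depending only on $\X$ and $\hat c$,
such that $\rho_\eta(\hat v)=(\eta-2\Gamma)_+$ whenever
$0\le\eta\le2\Gamma+\varepsilon$.
\end{proposition}

The early-exit test $\eta\le2\Gamma$ therefore detects every instance in which
some decision has zero worst-case regret.

\subsection{Active-Piece Screening}

For the rest of this section, $\eta$ is finite and $\Delta_k:=\Delta(v_k)$. The
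piece of the vertex $v_k$ is
\begin{align}
P_k&:=\{c: v_k\text{ minimizes }c^\top x\text{ over }\X,\
          \sigma(c,v_k)\le\eta\}\label{eq:piece}\\
   &\phantom{:}=\{c: 0\le c^\top(v_j-v_k)\le\eta+2\Delta_j-2\Delta_k
          \ \text{ for } j=1,\dots,K\}.\label{eq:box}
\end{align}
The two descriptions agree because an affine inequality holds on $\X$ exactly
when it holds on $\V$.

\begin{theorem}[Screening and finite piecewise regret]\label{thm:screen}
The piece $P_k$ is nonempty if and only if $\Delta_k\le\eta/2$. In that case its
recession cone is $\operatorname{span}(\X-\X)^\perp$, and
$\phi_k(x):=\sup_{c\in P_k}c^\top(x-v_k)$ is finite and attained for every
$x\in\X$.
\end{theorem}

These are Theorem~3 and Proposition~2 of \citet{zhao2026a}. All three claims
come from reading \eqref{eq:box} as the preimage of a box, so no
finite-generator representation is required.

\subsection{Polyhedral Decomposition by Contraction}

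A cost in $P_k$ can lie outside $\U$, because at a tie the rule $x^*$ may select
a vertex with a larger score than $v_k$. The task is to approximate such a cost
from within $\U$. The original argument moves inside a single piece, which leads
to separate cases for $\Delta_k<\eta/2$, for $\Delta_k=\eta/2>0$, and for
$\eta=0$. If the path may leave the piece, one target serves for all costs.

\begin{proposition}[Score contraction]\label{prop:contract}
Let $c\in\R^n$, $t\in(0,1]$, and $c_t:=(1-t)c+2t\hat c$. If the vertex $v$ is
optimal for $c$ and the vertex $w$ is optimal for $c_t$, then
\[
\sigma(c_t,w)\le(1-t)\,\sigma(c,v).
\]
\end{proposition}

In particular, $\U$ is star-shaped about $2\hat c$ under every tie-breaking
rule.

\begin{theorem}[Polyhedral decomposition]\label{thm:decomp}
A cost with unique optimizer $v_k$ lies in $\U$ if and only if it lies in
$P_k$. Moreover,
\begin{equation}\label{eq:closure}
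\cl\U=\bigcup_{k=1}^KP_k,\qquad
\rho_\eta(x)=\max_{k:\,\Delta_k\le\eta/2}\phi_k(x)\quad(x\in\X).
\end{equation}
If $\eta>0$ or $\hat v$ is the unique optimizer for $\hat c$, then the costs in
$\U$ with a unique optimizer are dense in $\bigcup_kP_k$.
\end{theorem}

This recovers Theorem~2 of \citet{zhao2026a} together with the closure and
worst-case identities proved in their appendix. They assume a unique nominal
optimizer for those identities, whereas \eqref{eq:closure} holds for every
prediction.

\section{Conclusion}

The margin certificate for SPO+ regret sets rests on compactness of the
decision set, one evaluation of the score, and the conformal rank count. The
polyhedral pieces serve to compute the refinement, but the guarantee does not
depend on them. Their main properties follow in turn from a box description and
a contraction toward $2\hat c$, with no restriction on how ties are broken.

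\begin{thebibliography}{10}

\bibitem[Angelopoulos and Bates(2023)]{angelopoulos2023}
Angelopoulos, A.~N.; and Bates, S. 2023.
Conformal Prediction: A Gentle Introduction.
\emph{Foundations and Trends in Machine Learning}, 16(4): 494--591.

\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub2022}
Elmachtoub, A.~N.; and Grigas, P. 2022.
Smart ``Predict, then Optimize''.
\emph{Management Science}, 68(1): 9--26.

\bibitem[Murty(1968)]{murty1968}
Murty, K.~G. 1968.
Solving the Fixed Charge Problem by Ranking the Extreme Points.
\emph{Operations Research}, 16(2): 268--279.

\bibitem[Patel et~al.(2024)]{patel2024}
Patel, Y.; Rayan, S.; and Tewari, A. 2024.
Conformal Contextual Robust Optimization. In \emph{AISTATS}.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. 1970.
\emph{Convex Analysis}. Princeton University Press.

\bibitem[Sun et~al.(2023)]{sun2023}
Sun, C.; Liu, L.; and Li, X. 2023.
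Predict-then-Calibrate: A New Perspective of Robust Contextual LP.
In \emph{NeurIPS}.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V.; Gammerman, A.; and Shafer, G. 2005.
\emph{Algorithmic Learning in a Random World}. Springer.

\bibitem[Zhao et~al.(2026a)]{zhao2026a}
Zhao, L.; Jiang, H.; and Qi, W. 2026a.
Beyond Prediction Residuals: Conformal Regret Calibration for Robust Contextual
Linear Optimization. arXiv:2611.11973.

\bibitem[Zhao et~al.(2026b)]{zhao2026b}
Zhao, L.; Jiang, H.; and Qi, W. 2026b.
Reflected Fenchel--Young Conformal Calibration for Decision-Aware Contextual
Robust Optimization. arXiv:2612.30058.

\bibitem[Ziegler(1995)]{ziegler1995}
Ziegler, G.~M. 1995.
\emph{Lectures on Polytopes}. Springer.

\end{thebibliography}

\appendix
\section{Proofs and extended analysis}\label{app:proofs}

\subsection{Main Paper}

\paragraph{Coverage and margin certification.}
The next two proofs form the complete argument for the main theorem.

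\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Given the training data, the scores $S_1,\dots,S_{N+1}$ are exchangeable. Call
an index $i$ \emph{low} if fewer than $r$ scores are strictly smaller than
$S_i$. The first $r$ indices in any nondecreasing ordering are low. By
exchangeability, $N+1$ is therefore low with probability at least
$r/(N+1)\ge1-\alpha$. In that case $S_{N+1}\le\eta_\alpha$, since otherwise $r$
calibration scores would be strictly smaller than $S_{N+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost $2\hat c$ has score zero, so $\U\ne\varnothing$. As a supremum of
nonnegative affine functions on $\X$, the function $\rho_\eta$ is nonnegative
and lower semicontinuous. It thus attains its minimum on each of the compact
sets $\V$ and $\X$. The first three inequalities in \eqref{eq:chain} follow,
because $\hat v\in\V\subseteq\X$.

Let $c\in\U$ and $v:=x^*(c)$. If $v=\hat v$, then $\Reg(\hat v,c)=0$.
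Otherwise, taking $x=\hat v$ in \eqref{eq:sigma} gives
\[
\eta\ \ge\ (c-2\hat c)^\top(\hat v-v)
\ =\ \Reg(\hat v,c)+2\Delta(v)
\ \ge\ \Reg(\hat v,c)+2\Gamma .
\]
Hence $\rho_\eta(\hat v)\le(\eta-2\Gamma)_+$, which is at most $\eta$ since
$\Gamma\ge0$.

On $E$ we have $c_\test\in\U$, so
$\Reg(x^q,c_\test)\le\rho_{\eta_\alpha}(x^q)=R_q$. Together with
\eqref{eq:chain}, this is \eqref{eq:realized}.
\end{proof}

\paragraph{Screening, contraction, and decomposition.}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
By \eqref{eq:box}, $P_k=T^{-1}(B)$ for the linear map and box
\[
Tc:=\bigl(c^\top(v_j-v_k)\bigr)_{j=1}^K,\qquad
B:=\prod_{j=1}^K\,[\,0,\ \eta+2\Delta_j-2\Delta_k\,].
\]
If $\Delta_k>\eta/2$, the factor with $v_j=\hat v$ is empty. Otherwise every
factor contains $0$, and $0\in P_k$.

Suppose $P_k\neq\varnothing$. Since $B$ is bounded, the recession cone of $P_k$
is $\ker T$. This kernel consists of the costs that are constant on $\X$, so it
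equals $\operatorname{span}(\X-\X)^\perp$. Finally, write $x$ as a convex
combination $\sum_j\lambda_jv_j$. Then $c^\top(x-v_k)=\lambda^\top Tc$, and $Tc$
ranges over the nonempty compact set $B\cap\operatorname{im}T$. The supremum is
therefore finite and attained.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Put $g:=c-2\hat c$, so that $c-c_t=tg$ and $c_t-2\hat c=(1-t)g$. Optimality
gives $c^\top(w-v)\ge0\ge c_t^\top(w-v)$, and subtracting yields
$g^\top w\ge g^\top v$. Hence
\[
\sigma(c_t,w)=(1-t)\max_{x\in\X}g^\top(x-w)
\le(1-t)\max_{x\in\X}g^\top(x-v)=(1-t)\,\sigma(c,v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
If $x^*(c)=v_k$, then \eqref{eq:piece} shows that $c\in\U$ exactly when
$c\in P_k$. This proves the first claim and places $\U$ inside the closed set
$\bigcup_kP_k$. Conversely, let $c\in P_k$. Proposition~\ref{prop:contract},
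with $v=v_k$ and $w=x^*(c_t)$, gives $c_t\in\U$ for all $t\in(0,1]$. Letting
$t\downarrow0$ proves the first identity in \eqref{eq:closure}. The second
follows from Theorem~\ref{thm:screen}, because $\Reg(x,\cdot)$ is continuous and
equals $c^\top(x-v_k)$ on $P_k$.

For density, it suffices to approximate each such $c_t$. If $\eta>0$, then
$\sigma(c_t,w)\le(1-t)\eta<\eta$. As $w$ is a vertex, it is the unique optimizer
of some cost $d$. For small $\delta>0$, the cost $c_t+\delta d$ has the unique
optimizer $w$ and lies in $\U$, by continuity of $\sigma(\cdot,w)$. If $\eta=0$
and $\hat v$ is unique, Theorem~\ref{thm:screen} forces $v_k=\hat v$. This
vertex is optimal for $c$ and uniquely optimal for $\hat c$, so it is uniquely
optimal for $c_t$ itself.
\end{proof}

\subsection{Extended Analysis}\label{app:extended}

Throughout this subsection, $K\ge2$ and $v\ne\hat v$ is a vertex with
$\Delta(v)=\Gamma$.

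\paragraph{Local computation of the margin.}
We use the standard fact that, for each vertex $u$ of a polytope $\X$ with
neighbor set $\Adj(u)$,
\[
\X\subseteq u+\operatorname{cone}\{w-u:w\in\Adj(u)\}
\]
\citep[Lemma~3.6]{ziegler1995}. If $\Gamma>0$, then $v$ is not optimal for
$\hat c$, so it has a neighbor with a smaller gap. That neighbor can only be
$\hat v$. If $\Gamma=0$, write $v-\hat v\ne0$ as a nonnegative combination of
the vectors $w-\hat v$ with $w\in\Adj(\hat v)$. Applying $\hat c$ shows that
every neighbor with positive weight has gap zero. In both cases,
$\Gamma=\min_{w\in\Adj(\hat v)}\Delta(w)$.

\paragraph{Sharpness of the certificate.}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $\eta\le2\Gamma$, \eqref{eq:chain} gives
$R_{\mathrm{cont}}=\rho_\eta(\hat v)=0$. Let $\eta>2\Gamma$. For each
$u\in\{\hat v,v\}$ we have $\sigma(0,u)=2\Delta(u)<\eta$. Thus $\U$ contains a
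small positive multiple of a cost whose unique optimizer is $u$. No decision is
optimal for both of these costs, so $\rho_\eta>0$ on $\X$. Since the minimum is
attained, $R_{\mathrm{cont}}>0$.

Now let $\Gamma>0$. Choose a cost $d$ with unique optimizer $v$, scaled so that
$d^\top(\hat v-v)=1$. Put $M:=\max_{u\in\V}d^\top(u-v)\ge1$ and
$\varepsilon:=2\Gamma/M$. If $\delta:=\eta-2\Gamma\in(0,\varepsilon]$, then
\[
\sigma(\delta d,v)
=2\Gamma+\max_{u\in\V}\bigl\{\delta\,d^\top(u-v)-2\Delta(u)\bigr\}=\eta ,
\]
because the term $u=\hat v$ equals $\delta$ and every other term is at most
$\delta M-2\Gamma\le0$. Hence $\delta d\in\U$ and
$\Reg(\hat v,\delta d)=\delta$, which matches the upper bound in
\eqref{eq:chain}.
\end{proof}

\end{document}
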